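# Nonintrusive approximation from almost linearly many snapshots – application to log-determinants and solutions of diffusion networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study positive-definite matrices that depend affinely on $d$ parameters in a box, with no decay assumed on the influence of the parameters. At fixed accuracy and contrast, polynomial interpolation uses of order $d^m$ snapshots, where $m$ grows logarithmically with the inverse accuracy. We prove that almost linearly many snapshots suffice for diffusion networks, that is, when the nominal matrix is a grounded graph Laplacian and the parameters act locally. With high probability, $O(d\log^{2m}d)$ random black-box evaluations determine the log-determinant per degree of freedom uniformly on the box, whatever the matrix size. For solutions of linear systems in the energy norm, an additional factor polylogarithmic in the size of the network is enough. Snapshots must be accurate to inverse-polynomial precision. These counts are optimal up to logarithms. In contrast, log-determinants require of order $d^m$ snapshots if the points are fixed deterministically in advance. For general positive-definite matrices and inverse-polynomial precision, randomized methods also require an exponent proportional to $m$. The results count solver calls, not running time.

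## 1 Introduction

Diffusion models often contain many parameters of comparable importance, such as the conductivities of the grains of a material or the coupling weights of a Gaussian Markov field. Optimization and likelihood estimation call for surrogates that are accurate on the whole parameter set. When the solver is a black box, a basic measure of cost is the number of its evaluations, called snapshots.

Several families of surrogates are available. Reduced basis and rational methods work in the span of the snapshots, see [5, 6] for nonintrusive versions, and are therefore limited by the Kolmogorov width. Sparse polynomial and compressed sensing methods have dimension-independent rates when the influence of the parameters decays [2, 3, 4]. Without decay, bounded polynomials of low degree can be learned from few samples in the mean-square norm [8]. This says little about the uniform error, which may be attained on an exponentially small part of the box. Randomization is known to help uniform approximation from general linear measurements [9], and the cut function of a graph can be approximated from almost linearly many adaptive evaluations [10]. We refer to [7] for a survey of sampling complexity.

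Casenave, Akkari, Charles and Rey [1] approximate inverses and log-determinants of affine families through their matrix power series. Reproducing powers up to order $m$ takes $Q_{m,d}=\binom{d+m}{m}$ snapshots. This number is independent of the matrix size but, as they note, it restricts the method to moderate $m$ and $d$. We know of no earlier uniform bound for these quantities in which the exponent of $d$ is independent of the accuracy, without a decay or low-rank assumption.

In this work we prove such a bound for diffusion networks, with the optimal exponent one. The class is defined in Section 2.1. It allows arbitrary graphs and arbitrary nominal conductances. At fixed accuracy and contrast, and with snapshots of inverse-polynomial precision, the results for the log-determinant per degree of freedom are as follows.

| Matrices | Choice of the points | Number of snapshots |
|---|---|---|
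| networks | deterministic, fixed in advance | of order $d^m$ |
| networks | random | between $cd$ and $Cd\log^{2m}d$ |
| general positive-definite | random and adaptive | at least $c\,d^{m/4-O(1)}$ |

Here $m$ is the degree needed to approximate the logarithm on the relevant spectral interval. For solutions of linear systems on a known nominal network with $M$ edges, $d$ times a power of $\log(dM)$ snapshots suffice. This can be smaller than the dimension of every accurate linear reduced space by an arbitrarily high power of $d$.

The upper bound has two ingredients. The first is that traces of matrix powers on a network have absolutely summable coefficients, with a bound independent of the network. Its proof adapts the elimination and level-set argument of Schild, Rao and Srivastava [11] to Schatten norms, which removes the dependence on the size. The second is a recovery procedure for summable tensors from rank-one measurements. It applies the precision sampling of Andoni, Krauthgamer and Onak [12] one mode at a time. Mode-by-mode sketches for estimating $\ell^1$ norms appear in [13].

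Section 2 establishes these two ingredients. Section 3 applies them to solutions and log-determinants. Section 4 states and proves the upper and lower bounds.

## 2 Approximation of powers of parametrized network matrices

### 2.1 Diffusion networks

Let $d\ge2$, $\mathcal P=[-1,1]^d$ and $0<\rho<1$. We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_{S_k}$ the Schatten norm. Absolute values of matrices, and the symbol $\le$ between matrices, are understood entrywise.

Consider a connected graph with vertices $[N]\cup\{o\}$ and $M$ edges of conductances $c_e>0$. Parallel edges are allowed. Extend each $v\in\mathbb R^N$ by $v(o)=0$, and set
$$(\nabla v)_e=\sqrt{c_e}\,\bigl(v(x)-v(y)\bigr),\qquad e=(x,y).$$
The nominal matrix $A_0=\nabla^T\nabla$ is positive definite. A *network family of locality $s$* is a family
$$A_\mu=\nabla^T\bigl(I-\rho B(\mu)\bigr)\nabla,\qquad B(\mu)=\sum_{l=1}^d\mu_lB_l,\qquad \sup_{\mu\in\mathcal P}\|B(\mu)\|\le1,\tag{1}$$
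where the $B_l$ are symmetric and the union of their sparsity patterns has at most $s$ entries per row.

For example, consider $-\operatorname{div}(a_\mu\operatorname{grad}u)$ with Dirichlet conditions, where $a_\mu=a_0-\rho\sum_l\mu_la_l$, $a_0>0$ and $\sum_l|a_l|\le a_0$. Two-point finite volumes give (1) with $s=1$. So do P1 finite elements on a non-obtuse simplicial mesh, since each element matrix is then a graph Laplacian. Lumped reaction terms add edges to $o$. The functions $a_l$ may be rough, and their supports may overlap.

Set
$$\Pi=\nabla A_0^{-1}\nabla^T,\qquad \bar B=\sum_l|B_l|.$$
The matrix $\Pi$ is the orthogonal projector onto the range of $\nabla$. Since $\bar B_{ef}=\max_{\mu\in\mathcal P}|B(\mu)_{ef}|\le1$, we have $\|\bar B\|\le s$.

### 2.2 Summability of the coefficients

**Lemma 1.** *For every network there is a symmetric matrix $\Gamma$ such that $|\Pi|\le\Gamma$ and*
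$$\|\Gamma\|_{S_k}\le18k^3N^{1/k}\qquad\text{for all integers }k\ge1.$$
*In particular, $\|\Gamma\|\le C\log^3(2N)$ with an absolute constant $C$.*

For the operator norm alone, [11] gives the better bound $\||\Pi|\|=O(\log^2N)$. The Schatten estimate is what makes our log-determinant result independent of $N$.

**Proof of Lemma 1.** For $a\in S\subset[N]$, let $h_a^S$ equal $1$ at $a$, vanish on $(S\setminus\{a\})\cup\{o\}$, and satisfy $A_0h_a^S=0$ outside $S$. The maximum principle gives
$$h_a^S\ge0,\qquad\sum_{a\in S}h_a^S\le1.\tag{2}$$
Put $\psi_a^S=\nabla h_a^S/\|\nabla h_a^S\|$, and let $\Psi^S$ be the matrix with columns $|\psi_a^S|$, $a\in S$.

Order the vertices as $a_1,\dots,a_N$, and let $S_j=\{a_1,\dots,a_j\}$. If $i<j$, then $A_0h_{a_i}^{S_i}$ is supported in $S_i$, where $h_{a_j}^{S_j}$ vanishes. The $N$ vectors $\psi_{a_j}^{S_j}$ thus form an orthonormal basis of the range of $\nabla$, and
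$$\Pi=\sum_{j=1}^N\psi_{a_j}^{S_j}\bigl(\psi_{a_j}^{S_j}\bigr)^T.$$
Choose the order uniformly at random. Given $S_j$, the vertex $a_j$ is uniform in $S_j$. Taking absolute values and then expectations yields
$$|\Pi|\le\Gamma:=\sum_{j=1}^N\frac1j\,\mathbb E\bigl[\Psi^{S_j}(\Psi^{S_j})^T\bigr].\tag{3}$$

Fix $S$ of size $j$ and $a\in S$, and write $h=h_a^S$. Decompose
$$h=\sum_{i\ge1}h_i,\qquad h_i=\min(h,2^{1-i})-\min(h,2^{-i}).$$
Each $h_i$ is a nondecreasing 1-Lipschitz function of $h$. Hence $|\nabla h|=\sum_i|\nabla h_i|$ and
$$\|\nabla h_i\|^2\le\langle\nabla h_i,\nabla h\rangle=h_i(a)\,(A_0h)(a)=2^{-i}\|\nabla h\|^2.$$
The first equality holds because $h_i$ vanishes on $S\setminus\{a\}$ and $A_0h$ vanishes outside $S$.

We obtain a decomposition $\Psi^S=\sum_i\Psi_i$ in which each column of $\Psi_i$ has squared norm at most $2^{-i}$. The entry $(e,a)$ of $\Psi_i$ can be nonzero only if $h_a^S>2^{-i}$ at an endpoint of $e$. By (2), each row has at most $2^{i+1}$ nonzero entries. The Cauchy–Schwarz inequality on each column now gives
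$$\|\Psi_i^Tv\|^2\le2^{-i}\sum_a\ \sum_{e:(\Psi_i)_{ea}\ne0}v_e^2\le2\|v\|^2.$$
Also $\|\Psi_i\|_{S_2}^2\le j2^{-i}$. Therefore $\|\Psi_i\|_{S_{2k}}\le\sqrt2\,(j2^{-i})^{1/(2k)}$.

Since $\sum_{i\ge1}2^{-i/(2k)}\le3k$, it follows that $\|\Psi^S(\Psi^S)^T\|_{S_k}\le18k^2j^{1/k}$. Insert this in (3) and use $\sum_{j\le N}j^{1/k-1}\le kN^{1/k}$. The operator norm bound follows by taking $k=\lceil\log(2N)\rceil$. ∎

### 2.3 Recovery of a summable tensor

For a tensor $T=(T_w)_{w\in[d]^k}$, write
$$\|T\|_1=\sum_w|T_w|,\qquad T(v_1,\dots,v_k)=\sum_wT_w\prod_{j=1}^kv_j(w_j),\qquad T[\mu]=T(\mu,\dots,\mu).$$
A *probe* is a tuple $(v_1,\dots,v_k)\in\mathcal P^k$. The probes must be chosen before $\mu$ is known.

**Lemma 2.** *Let $k\ge0$, $0<\eta\le1$ and $\theta_k(\eta)=\eta(40d)^{-2k}$. There are a random list of at most $C_k(\eta^{-3}\log^2d)^k$ probes and a decoder with the following property.*

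*Fix $T$, $\mu\in\mathcal P$ and $W>0$ with $\|T\|_1\le W$. There is an event of probability at least $0.9$ on which the decoder, given $\mu$ and any data within $\theta_k(\eta)W$ of the values of $T$ at the probes, returns $T[\mu]$ with error at most $\eta W$. The decoder does not use $W$.*

For $k=0$, the tensor is a number, and the decoder returns the single datum. For $k\ge1$, set
$$\gamma=\eta/40,\qquad K=480,\qquad H=\lceil800K\gamma^{-3}\log(40d)\rceil,$$
and let $J$ be the least odd integer above $6\log(40d)$. For $t>0$ and $0<r\le1$, define
$$\varphi_t(a,r)=\operatorname{sign}(a)\max(|a|,t)\,\mathbf 1_{\{|a|\ge tr\}}.$$

**Algorithm 1: sketch of order $k$ and accuracy $\eta$.**

*Offline stage.*

1. Draw $r_1,\dots,r_d$ independently and uniformly in $(0,1]$.
2. For each $j\in[J]$, draw independently a uniformly random map $\pi_j:[d]\to[H]$ and a list $\mathcal L_j$ of order $k-1$ and accuracy $\gamma$.
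3. For $i\in[H]$, set $v_{j,i}(l)=\mathbf 1_{\{\pi_j(l)=i\}}\min\{1,(40dr_l)^{-1}\}$. The probes are the tuples $(v_{j,i},\lambda)$ with $\lambda\in\mathcal L_j$.

*Online stage, given $\mu$.*

4. For each $(j,i)$, multiply the corresponding data by $40d$ and apply the decoder of $\mathcal L_j$. Call the result $y_{j,i}$.
5. Set $\hat a_l=\mu_lr_l\operatorname{median}_{j\in[J]}y_{j,\pi_j(l)}$.
6. For $t\in2^{\mathbb Z}$, let $I_t$ be the closed interval of center $\sum_l\varphi_t(\hat a_l,r_l)$ and radius $5Kt/\gamma$. Return the midpoint of the intersection of all the nonempty sets $\bigcap_{t'\ge t}I_{t'}$.

The sets in step 6 are nested compact intervals, and they contain $0$ for large $t$. The output is therefore well defined. This way of adapting to an unknown scale is due to Lepski [14].

**Proof of Lemma 2.** We use induction on $k$, the case $k=0$ being clear. Each step multiplies the number of probes by $JH=O(\eta^{-3}\log^2d)$, which gives the stated count.

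Let $T_l$ be the slice of $T$ with first index $l$, and set
$$a_l=\mu_lT_l[\mu],\qquad W_l=\|T_l\|_1+W/d,\qquad W'=\sum_lW_l\le2W.$$
Then $|a_l|\le W_l$ and $T[\mu]=\sum_la_l$. Let $t_0$ be the least element of $2^{\mathbb Z}$ with $t_0\ge\gamma^2W'/K$.

*Estimation of the slices.* Outside an event of probability $2/40$,$$\min_lr_l\ge\frac1{40d},\qquad\sum_l\frac{W_l}{r_l}\le40W'\log(40d).\tag{4}$$
This follows from a union bound and Markov's inequality, because $\mathbb E[r^{-1}\mathbf 1_{\{r\ge1/(40d)\}}]=\log(40d)$.

Condition on values $r_l$ satisfying (4), and fix $l$ and $j$. The data used for $y_{j,\pi_j(l)}$ approximate values of the tensor
$$Y=\sum_{l':\,\pi_j(l')=\pi_j(l)}T_{l'}/r_{l'}.$$
We have $\|Y\|_1\le W_Y:=W_l/r_l+Z$, where $Z$ is the sum of $W_{l'}/r_{l'}$ over the indices $l'\neq l$ in this sum. By Markov's inequality, with probability at least $0.9$,
$$Z\le400W'\log(40d)/H\le\gamma t_0/2.$$

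The errors in the rescaled data are at most
$$40d\,\theta_k(\eta)W=\theta_{k-1}(\gamma)W/d\le\theta_{k-1}(\gamma)W_Y.$$
The induction hypothesis therefore applies. With probability at least $0.8$,
$$|\mu_lr_ly_{j,\pi_j(l)}-a_l|\le r_l(\gamma W_Y+Z)\le\gamma W_l+\gamma t_0r_l.$$
By Hoeffding's inequality, the median violates this bound with probability at most $e^{-0.18J}\le1/(40d)$. Thus, outside an event of total probability $3/40$,
$$|\hat a_l-a_l|\le\gamma W_l+\gamma t_0r_l\qquad\text{for all }l.\tag{5}$$

*Summation of the slices.* The function $\varphi_t(\cdot,r)$ is odd and nondecreasing. For uniform $r$, the variable $\varphi_t(a,r)$ has mean $a$ and variance at most $t|a|$. Moreover,
$$\varphi_t(a+\gamma tr,r)\le\varphi_t(a+2\gamma|a|,r).$$
Indeed, this follows from monotonicity if $|a|\ge tr/2$, and both sides vanish otherwise. Consequently, for every $t\ge t_0$, (5) implies
$$\sum_l\varphi_t(a_l-4\gamma W_l,r_l)\le\sum_l\varphi_t(\hat a_l,r_l)\le\sum_l\varphi_t(a_l+4\gamma W_l,r_l).$$

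The two outer sums have independent terms, means $T[\mu]\mp4\gamma W'$, and variances at most $3tW'$. By Chebyshev's inequality, each deviates from its mean by more than $Kt/\gamma$ with probability at most $3t_0/(Kt)$. Over both sums and all dyadic $t\ge t_0$, these probabilities add up to $12/K=1/40$.

Since $4\gamma W'\le4Kt/\gamma$, with probability at least $0.9$ we have $T[\mu]\in I_t$ for all $t\ge t_0$. The output then belongs to $I_{t_0}$. Its error is at most $10Kt_0/\gamma\le20\gamma W'\le\eta W$. ∎

**Corollary 3.** *Let $k\ge1$ and $0<\eta,\beta\le1$. There is a random list of at most*
$$C_k\bigl(d\log(2/\eta)+\log(1/\beta)\bigr)(\eta^{-3}\log^2d)^k$$
*probes with the following property. For each $T$ and $W$ as in Lemma 2, with probability at least $1-\beta$, any data with errors at most $\theta_k(\eta)W$ yield a function $\widehat T$ such that*
$$\sup_{\mu\in\mathcal P}|\widehat T(\mu)-T[\mu]|\le2\eta W.$$

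**Proof.** Take a grid of at most $(4k/\eta)^d$ points that is $\eta/k$-dense in $\mathcal P$ for the maximum norm. Use $R$ independent copies of Algorithm 1. Let $\widehat T(\mu)$ be the median of their outputs at a grid point nearest to $\mu$.

The median fails at a given grid point with probability at most $e^{-0.32R}$. Choose $R$ so that the union bound over the grid is at most $\beta$. Rounding to the grid changes $T[\mu]$ by at most $\eta W$. ∎

## 3 Power algorithms

Below, $\operatorname{Sym}$ denotes averaging over permutations of the tensor indices. It preserves $T[\mu]$ and does not increase $\|T\|_1$. We write $p(t)=\sum_{k=0}^mp_kt^k$ for a polynomial and $\|\cdot\|_\infty$ for the supremum norm on $[-1,1]$.

### 3.1 Solution to linear systems

Let $U_\mu=A_\mu^{-1}b$ and $\|v\|_{A_0}=\|\nabla v\|$. Multiplying the equation by $\nabla A_0^{-1}$ shows that $z_\mu=\nabla U_\mu$ satisfies
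$$z_\mu=g_{\rm inv}\bigl(\Pi B(\mu)\Pi\bigr)z_0,\qquad g_{\rm inv}(t)=(1-\rho t)^{-1}.$$
For each edge $e$ and each $k\ge1$, let
$$T^{k,e}=\operatorname{Sym}\bigl(w\mapsto(\Pi B_{w_1}\cdots\Pi B_{w_k}z_0)_e\bigr).$$
By the spectral theorem,
$$\Bigl\|z_\mu-p_0z_0-\sum_{k=1}^mp_k\bigl(T^{k,e}[\mu]\bigr)_e\Bigr\|\le\|g_{\rm inv}-p\|_\infty\|z_0\|.\tag{6}$$
Expanding the products gives $\|T^{k,e}\|_1\le((\Gamma\bar B)^k|z_0|)_e$. Lemma 1 then yields
$$\Bigl(\sum_e\|T^{k,e}\|_1^2\Bigr)^{1/2}\le\bigl(Cs\log^3(2N)\bigr)^k\|z_0\|.\tag{7}$$

### 3.2 Logarithm of the determinant

Let $f(\mu)=N^{-1}\log\det A_\mu$ and $g_{\det}(t)=\log(1-\rho t)$. For $k\ge1$, set
$$T^k=\operatorname{Sym}\bigl(w\mapsto N^{-1}\operatorname{tr}(\Pi B_{w_1}\cdots\Pi B_{w_k})\bigr).$$
The spectral theorem for $A_0^{-1/2}\nabla^TB(\mu)\nabla A_0^{-1/2}$ gives
$$\Bigl|f(\mu)-f(0)-p_0-\sum_{k=1}^mp_kT^k[\mu]\Bigr|\le\|g_{\det}-p\|_\infty.\tag{8}$$
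By Hölder's inequality for Schatten norms and Lemma 1,
$$\|T^k\|_1\le N^{-1}\operatorname{tr}\bigl((\Gamma\bar B)^k\bigr)\le N^{-1}s^k\|\Gamma\|_{S_k}^k\le(18sk^3)^k.\tag{9}$$

### 3.3 Evaluation of the probes from snapshots

Let $F$ be either $f$ or $\mu\mapsto z_\mu$, with $\|z_0\|=1$ in the second case. The power series at the origin give
$$D^kf(0)=-(k-1)!\,\rho^kT^k,\qquad (D^kz(0))_e=k!\,\rho^kT^{k,e}.$$
By the resolvent identity, derivatives of $F$ of order $j\ge1$, at points and in directions of $\mathcal P$, have norm at most $j!\,(1-\rho)^{-j-1}$.

For $0<\tau\le1/m$ and $1\le k\le m$, consider the mixed difference
$$\tau^{-k}\sum_{I\subset[k]}(-1)^{k-|I|}F\Bigl(\tau\sum_{j\in I}v_j\Bigr).\tag{10}$$
It is an average of $D^kF(\nu)(v_1,\dots,v_k)$ over points $\nu\in k\tau\mathcal P$. If the snapshots have error at most $\delta$, then (10) approximates $D^kF(0)(v_1,\dots,v_k)$ within $C(\tau+\delta\tau^{-k})$.

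Take $\tau=\delta^{1/(m+1)}$, with $\delta$ small. Each probe then costs $2^k$ snapshots and is evaluated with error at most $C\delta^{1/(m+1)}$. The matrices $B_l$, $\Pi$ and $\Gamma$ are never formed.

## 4 Convergence and optimality of the approximation

### 4.1 Setting

Let $g$ be $g_{\det}$ or $g_{\rm inv}$, according to the quantity considered. Let $E_j$ be its best uniform approximation error on $[-1,1]$ by polynomials of degree at most $j$. Fix an accuracy $\varepsilon$ and an integer $m\ge1$ with
$$E_m<\varepsilon<E_{m-1}.$$
By Bernstein's theorem, $m\sim\log(1/\varepsilon)/\log(1/q)$ as $\varepsilon\to0$, where $q=\rho/(1+\sqrt{1-\rho^2})$. From now on, the positive constants $c$ and $C$ depend only on $\rho$, $s$ and $\varepsilon$.

A snapshot of *tolerance* $\delta$ is any number within $\delta$ of $f(\mu)$, or any vector within $\delta\|U_0\|_{A_0}$ of $U_\mu$ in the norm $\|\cdot\|_{A_0}$. A method *succeeds* if its output satisfies, respectively,
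$$\sup_{\mu\in\mathcal P}|\hat f(\mu)-f(\mu)|\le\varepsilon
\qquad\text{or}\qquad
\sup_{\mu\in\mathcal P}\|\widehat U_\mu-U_\mu\|_{A_0}\le\varepsilon\|U_0\|_{A_0}.$$
In the lower bounds, a randomized method uses at most $n$ snapshots and may choose them adaptively. It must succeed with probability at least $2/3$ for every family of the class and all admissible snapshot errors.

### 4.2 Main results

**Theorem 4.** *There are randomized methods, whose points are all drawn before any snapshot is computed, that succeed with probability at least $1-e^{-d}$ on each network family of locality $s$, at the following costs.*

*(i) For the log-determinant, it suffices to take*
$$n\le C\,d\,(\log d)^{2m}$$
*snapshots of tolerance $c\,d^{-2m(m+1)}$. The method uses only these values of $f$, and needs no knowledge of the graph.*

*(ii) For the solution of a linear system on a network with $M$ edges, it suffices to take*
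$$n\le C\,d\,\bigl(\log(dM)\bigr)^{12m^2}$$
*snapshots of tolerance $c\,(d^{2m}M)^{-m-1}$. The reconstruction uses $\nabla$, which defines the norm, but neither $b$ nor the matrices $B_l$.*

**Proposition 5.** *The following statements hold for all sufficiently large $d$. The lower bounds already hold for diagonal network families of locality one.*

*(a) For either quantity, every randomized method needs $n\ge cd$, even with exact snapshots.*

*(b) For the log-determinant and any positive tolerance, every deterministic method with points fixed in advance needs $n\ge cd^m$. With the tolerance of Theorem 4(i), $Q_{m,d}$ points suffice.*

*Let moreover $k\ge1$ satisfy $2k\varepsilon<(\rho/e)^k$, which allows $k$ of order $\log(1/\varepsilon)$.*

*(c) For the log-determinant and any positive tolerance, every adaptive deterministic method needs $n\ge cd^{k/3}$.*

*(d) For the log-determinant and tolerance $\delta$, every randomized method needs $n\ge c\delta^2d^k$.*

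*(e) There are a family with $M\le d^k$ and a right-hand side such that every linear space approximating all the $U_\mu$ within $\varepsilon\|U_0\|_{A_0}$ has dimension at least $cd^k$.*

**Proposition 6.** *Consider all families $A_\mu=I-\rho\sum_l\mu_lB_l$, of arbitrary size, with symmetric $B_l$ and $\|\sum_l\mu_lB_l\|\le1$ on $\mathcal P$. Let $\ell$ be the least integer with $q^\ell<1-q$, and suppose that $j=\lfloor(m-\ell)/4\rfloor\ge1$. For large $d$, every randomized method for the log-determinant with tolerance $0<\delta\le1$ needs*
$$n\ge c\,d^j/\log(2/\delta).$$

### 4.3 Technical proofs

**Proof of Theorem 4.** Let $p$ be the best approximation of degree $m$ to $g$. The margin $\varepsilon-E_m$ is a positive constant.

(i) For $1\le k\le m$, apply Corollary 3 to $T^k$. By (9), we may take $W=(18sk^3)^k$. Take $\beta=e^{-d}/m$, and a constant $\eta$ so small that
$$2\eta\sum_{k=1}^m|p_k|(18sk^3)^k\le(\varepsilon-E_m)/2.$$
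Section 3.3 supplies the probe values with error $C\delta^{1/(m+1)}$. For the stated tolerance, this is at most $\theta_k(\eta)W$. With $\tilde f(0)$ the snapshot at the origin, set
$$\hat f(\mu)=\tilde f(0)+p_0+\sum_{k=1}^mp_k\widehat T^k(\mu).$$
The error bound follows from (8), and the number of snapshots from Corollary 3.

(ii) The decoder does not use $W$, and all the bounds below are proportional to $\|z_0\|$. We therefore write them for $\|z_0\|=1$.

Use the same probes for all edges, and apply Corollary 3 to each $T^{k,e}$ with
$$W_{k,e}=\|T^{k,e}\|_1+M^{-1/2},\qquad\eta=c\log^{-3m}(2M),\qquad\beta=e^{-d}/(mM).$$
Since $\eta\ge c'M^{-1/2}$, the stated tolerance makes every probe error smaller than $\theta_k(\eta)W_{k,e}$. With probability at least $1-e^{-d}$, all $mM$ reconstructions are accurate. By (7) and $N\le M$, we then have, uniformly in $\mu$,
$$\sum_{k=1}^m|p_k|\Bigl(\sum_e\bigl|\widehat T^{k,e}(\mu)-T^{k,e}[\mu]\bigr|^2\Bigr)^{1/2}\le C\eta\log^{3m}(2M)\le\frac{\varepsilon-E_m}2.$$

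Substituting these reconstructions and the snapshot at the origin in (6) gives $\hat z_\mu$ with $\|\hat z_\mu-z_\mu\|\le\varepsilon$. Let $\widehat U_\mu$ minimize $\|\nabla v-\hat z_\mu\|$ over $v$. This projection does not increase the error, because $z_\mu$ is in the range of $\nabla$.

The number of snapshots is at most
$$Cd\log(dM)\bigl(\log^{9m}(2M)\log^2d\bigr)^m,$$
and $9m^2+2m+1\le12m^2$. ∎

**Proof of Proposition 5.** Join each vertex to $o$ by a unit edge, and take the $B_l$ diagonal. In this way, every average with rational weights of functions $g_{\det}(\langle a,\mu\rangle)$, $\|a\|_1\le1$, is the function $f$ of a network family. Averages with real weights are uniform limits of these.

Consequently, if two such averages agree at the points used by a deterministic method and differ somewhere by more than $2\varepsilon$, that method fails for every positive tolerance.

(a) Take $N=1$ and $b=1$, so that a snapshot reveals only $\langle a,\mu\rangle$. As $g$ is monotone, $2E_0=|g(1)-g(-1)|$. Choose $0<\eta<1/3$ with $|g(1-3\eta)-g(-1+3\eta)|>2\varepsilon$.

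Let $a=(1-\eta)\sqrt{\pi/2}\,\xi/d$, where $\xi$ is standard Gaussian in $\mathbb R^d$. Then $\|a\|_1\to1-\eta$ in probability. Fix the internal randomness of the method, and extend the method arbitrarily to inadmissible $a$.

Write $a=a'+a''$, where $a'$ is the projection onto the span of the queried points. Orthonormalizing these points successively shows that $\mathbb E\|a'\|_1\le2\sqrt{n/d}$. It also shows that, given the answers, $a''$ is a centered Gaussian vector. If $n\le cd$ with $c$ small, the event
$$\|a'\|_1\le\eta/4,\qquad1-2\eta\le\|a''\|_1\le1-\eta/2$$
has probability at least $0.9$ for large $d$.

On this event, both $a'\pm a''$ are admissible and give the same answers. Their values at $\mu=\operatorname{sign}a''$ differ by more than $2\varepsilon$. By symmetry, the method fails on an admissible input with probability at least $0.45$, a contradiction.

*Notation for the remaining parts.* Given $L$, arrange $LD$ parameters as $\mu_{j,i}$, with $j\in[L]$, $i\in[D]$ and $D=\lfloor d/L\rfloor$. For $w\in[D]^L$ and $\sigma\in\{\pm1\}^L$, put
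$$g_{w,\sigma}(\mu)=g\Bigl(\frac1L\sum_j\sigma_j\mu_{j,w_j}\Bigr).$$
In parts (b)–(d), inner products and norms of functions of $w$ or $(w,\sigma)$ refer to the uniform probability measure. The symbol $\mathbb E_\mu$ denotes the average over the vertices of $\mathcal P$.

(b) For the upper bound, apply (10) to coordinate vectors. This gives all the entries of $T^1,\dots,T^m$ from the $Q_{m,d}$ points $\tau\kappa$, where $\kappa\in\mathbb N_0^d$ and $|\kappa|\le m$. The resulting error in (8) is at most $E_m+Cd^m\delta^{1/(m+1)}\le\varepsilon$.

For the lower bound, we use Sherstov's pattern matrix method [15]. Choose $L$ so large that the best error of degree $m-1$ for $g$ on the grid $\{-1+2i/L\}_{0\le i\le L}$ is some $\varepsilon'>\varepsilon$. By duality, there is a signed measure of norm one on this grid that annihilates degrees below $m$ and integrates $g$ to $\varepsilon'$.

Spread its masses uniformly over the level sets of $\bar z=L^{-1}\sum_jz_j$ in $\{\pm1\}^L$. The average of a monomial over these level sets is a polynomial in $\bar z$ of no larger degree. We thus obtain a function $\psi$ with
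$$\sum_z|\psi(z)|=1,\qquad\sum_z\psi(z)g(\bar z)=\varepsilon',\qquad2^L\psi(z)=\sum_{|S|\ge m}\hat\psi_S\prod_{j\in S}z_j,\qquad|\hat\psi_S|\le1.$$

For a vertex $\mu$, set $\Phi_\mu(w,\sigma)=2^L\psi((\sigma_j\mu_{j,w_j})_j)$. For any function $v(w,\sigma)$, put $v_S(w)=\mathbb E_\sigma[v\prod_{j\in S}\sigma_j]$. Orthogonality of the monomials in $\mu$ gives
$$\mathbb E_\mu\langle\Phi_\mu,v\rangle^2=\sum_{|S|\ge m}\hat\psi_S^2D^{-|S|}\,\bigl\|\mathbb E[v_S\mid(w_j)_{j\in S}]\bigr\|_2^2\le D^{-m}\|v\|_2^2.$$

Let $P$ be the orthogonal projector onto the span of $1$ and the functions $(w,\sigma)\mapsto g_{w,\sigma}(\mu^i)$, where $\mu^1,\dots,\mu^n$ are the fixed points. Summing the last inequality over an orthonormal basis of this span, we find a vertex $\mu$ with
$$\|P\Phi_\mu\|_2\le\zeta:=\sqrt{(n+1)D^{-m}}.$$
The function $(I-P)\Phi_\mu$ has mean zero. Normalize its positive and negative parts to probability densities. The corresponding averages of the $g_{w,\sigma}$ agree at every $\mu^i$. At $\mu$, they differ by at least
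$$2(\varepsilon'-\zeta\|g\|_\infty)/(1+\zeta).$$
This exceeds $2\varepsilon$ when $n\le cd^m$.

(c) Take $L=k$, and define
$$f_0=\mathbb E_{w,\sigma}g_{w,\sigma},\qquad\phi_w=\mathbb E_\sigma[\sigma_1\cdots\sigma_k\,g_{w,\sigma}],\qquad\chi_\mu(w)=\prod_j\mu_{j,w_j}.$$
If $|y(w)|\le1$, both functions $f_0\pm\mathbb E_w[y(w)\phi_w]$ are averages of the $g_{w,\sigma}$.

At a vertex, $\phi_w(\mu)=\hat g\,\chi_\mu(w)$, where $\hat g=\mathbb E_z[z_1\cdots z_k\,g(\bar z)]$. All the Taylor terms of $g$ contribute to $\hat g$ with the same sign. The term of degree $k$ shows that, for both choices of $g$,
$$|\hat g|\ge\frac{\rho^k}{k}\,\frac{k!}{k^k}>2\varepsilon.\tag{11}$$

Run the method on $f_0$. Let $V$ be the span of the functions $w\mapsto\phi_w(\mu^i)$, where the $\mu^i$ are the queried points. Choose an Auerbach basis $(v_i)$ of $V$ for the $L^1$ norm. Thus $\|v_i\|_1=1$, and each coefficient of $v\in V$ has modulus at most $\|v\|_1$.

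The set $G=\{\sum_i|v_i|\le4n\}$ has measure at least $3/4$, and
$$\mathbb E_\mu\sum_i|\langle\chi_\mu,v_i\mathbf 1_G\rangle|\le D^{-k/2}\sum_i\|v_i\mathbf 1_G\|_2\le2n^{3/2}D^{-k/2}.$$
If $n^3\le D^k/256$, the sum on the left is at most $1/8$ at some vertex $\mu$. For $v\in V$ with $\|v\|_1\le2$, it follows that
$$\|\chi_\mu-v\|_1\ge\langle\chi_\mu\mathbf 1_G,\chi_\mu-v\rangle\ge\tfrac12.$$
The bound $\|\chi_\mu-v\|_1\ge1/2$ is immediate when $\|v\|_1>2$.

By duality, there is a function $y\perp V$ with $|y|\le1$ and $\langle y,\chi_\mu\rangle\ge1/2$. The two associated averages agree with $f_0$ at all the queried points. By (11), they differ at $\mu$ by more than $2\varepsilon$.

(d) Let $\nu$ be a uniformly random vertex, and set $h_\nu=\mathbb E_w[\chi_\nu(w)\phi_w]$. For every fixed $\mu\in\mathcal P$,
$$\mathbb E_\nu h_\nu(\mu)^2\le\|g\|_\infty^2D^{-k}.$$
Take the input $f_0\pm h_\nu$ with a random sign, and answer $f_0(\mu)$ whenever the tolerance allows it.

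Fix the internal randomness of the method, and consider its run on $f_0$. By Chebyshev's inequality, both inputs produce this same run with probability at least $1-n\|g\|_\infty^2D^{-k}\delta^{-2}$. They differ at $\nu$ by $2|\hat g|$. If $n\le c\delta^2d^k$, the method thus fails with probability at least $0.45$.

(e) Take $L=k$ and $N=M=D^k$. The diagonal family with constant right-hand side $N^{-1/2}$ and solutions
$$U_\mu(w)=N^{-1/2}g_{w,(1,\dots,1)}(\mu)$$
has $A_0=I$ and $\|U_0\|=1$. It satisfies $\mathbb E_\mu[\chi_\mu(w)U_\mu]=\hat gN^{-1/2}e_w$. For an orthogonal projector $P$ of rank $n$, Bessel's inequality gives
$$\mathbb E_\mu\|(I-P)U_\mu\|^2\ge\hat g^2(1-n/N).$$
By (11), accuracy $\varepsilon$ forces $n\ge3N/4$. ∎

**Proof of Proposition 6.** We encode an arbitrary Boolean function in a log-determinant. The commutator identity below is a form of Potechin's catalytic branching program [16]; see also [17].

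Let $D=2^r$ be the largest power of two not exceeding $d/j$. Set $G=(\mathbb Z_2^r)^j$ and $k=4j$. Consider the Euclidean space with a basis $(e_t)$ indexed by all maps $t:G\to\mathbb Z_2$. For $a\in G$ and $F:G\to\mathbb Z_2$, define
$$R_ae_t=e_{t(\cdot+a)},\qquad Ze_t=(-1)^{t(0)}e_t,\qquad V_Fe_t=e_{t+F}.$$
Since $R_aZR_ae_t=(-1)^{t(a)}e_t$, we have
$$(V_FR_aZR_a)^2=(-1)^{F(a)}I.\tag{12}$$

The matrices $R_a$ are commuting symmetric involutions. For $i\in[j]$ and a character $\chi$ of $\mathbb Z_2^r$, let $P_{i,\chi}$ be the corresponding spectral projector of the $i$-th factor of $G$. Index $jD$ parameters by the pairs $(i,\chi)$, and set
$$X_i(\mu)=\sum_\chi\mu_{i,\chi}P_{i,\chi}.$$
Then $\|X_i(\mu)\|\le1$ on $\mathcal P$. At the point $\mu^a$ with coordinates $\chi(a_i)$, the matrices $X_i$ are orthogonal and their product is $R_a$.

The left side of (12) can therefore be written as $C_1(\mu^a)\cdots C_k(\mu^a)$. Here each factor is one of the $X_i$, multiplied by an orthogonal matrix independent of $a$.

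Let $\mathcal C(\mu)$ be the $k\times k$ block matrix with $C_i(\mu)$ in position $(i,i+1)$ modulo $k$. Set $B(\mu)=(\mathcal C(\mu)+\mathcal C(\mu)^T)/2$. This is an admissible family, and we call its normalized log-determinant $f_F$.

At $\mu^a$, the matrix $\mathcal C$ is orthogonal. As $\rho=2q/(1+q^2)$,
$$I-\rho B=\frac{(I-q\mathcal C)^T(I-q\mathcal C)}{1+q^2}.$$
Together with (12) and $\det(I-q\mathcal C)=\det(I-q^kC_1\cdots C_k)$, this gives
$$f_F(\mu^a)=\frac2k\log\bigl(1-(-1)^{F(a)}q^k\bigr)-\log(1+q^2).$$
The $2^{D^j}$ functions $f_F$ are thus at mutual uniform distance at least $4q^k/k$.

The expansion
$$g_{\det}(\cos\vartheta)=-\log(1+q^2)-2\sum_{i\ge1}\frac{q^i}{i}\cos(i\vartheta)$$
and the inequality $k\le m-\ell$ give
$$\varepsilon<E_{m-1}\le\frac{2q^m}{m(1-q)}<\frac{2q^k}k.$$
Each output is therefore accurate for at most one $F$.

Let the snapshots be rounded to multiples of $\delta$. For fixed internal randomness, the method has at most $(C/\delta)^n$ possible outputs. Averaging over $F$ yields $(C/\delta)^n\ge\frac23\,2^{D^j}$, which proves the claim. ∎

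### 4.4 Comments

Proposition 5 explains the form of the method. Part (a) shows that the exponent of $d$ in Theorem 4 is optimal. For the log-determinant at small $\varepsilon$, parts (b) and (c) show that randomization is necessary, and part (d) shows that inverse-polynomial precision is necessary.

Part (e) shows that the solution cannot in general be reconstructed as a linear combination of the snapshots. On that example, Theorem 4(ii) uses $d$ times a power of $\log d$ snapshots. Every accurate reduced basis, intrusive or not, has dimension at least $cd^k$. Our reconstruction leaves the span of the snapshots because it acts nonlinearly on each edge.

The probability in Theorem 4 refers to one fixed family, and the guarantee is simultaneous in $\mu$. It does not say that one draw works for all families, which Proposition 5(b) excludes for the log-determinant when $m\ge2$ and $d$ is large.

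The constants and the powers of the logarithms have not been optimized, and we do not claim that the method is competitive for small $d$. For solutions, the online stage processes every edge and ends with a projection involving $A_0$.

Lemma 1 relies on the maximum principle. Elasticity and finite elements on arbitrary meshes are therefore not covered. The proof would extend to any class of the form (1) with comparable bounds on $|\Pi|$. Proposition 6, whose matrices are exponentially large, shows that no such extension covers all positive-definite families independently of their size.

## Conclusion

At fixed accuracy and contrast, the log-determinant per degree of freedom of a diffusion network can be recovered uniformly on the parameter box from almost linearly many random snapshots of inverse-polynomial precision. The count is independent of the size and the conductances of the network, and it is optimal up to logarithms. Points fixed deterministically in advance require a number of snapshots of order $Q_{m,d}$. Solutions of linear systems on a known nominal network satisfy the same randomized bound, up to a factor polylogarithmic in $d$ and in the number of edges. Whether these results hold for elliptic systems remains open.
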